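# ONE TRAINING STEP IS UNIVERSAL FOR KERNEL-BASED META-LEARNING, AND NO OTHER DEPTH IS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient-based meta-learners are trained through a few adaptation steps and are often run for many more. The training objective does not reward the extra steps, and it has been unclear what they can achieve. We answer this question for methods that learn a kernel and a shared initial function. Suppose both are optimized for a single step of functional gradient descent. We prove that continuing the descent on the same $n$ observations, with an explicit stopping rule, gives at most 12 times the risk that the best closed-form kernel method attains from $\lfloor n/2\rfloor$ observations. With errors measured relative to the label variance, this holds for every task distribution, every common input distribution and every noise level. The number of test steps is optimal in the worst case, up to a logarithm, among all kernels and stable step sizes. No other training depth has such a guarantee. For every $E\ge2$, the kernel that is optimal for $E$ steps can discard part of the task space, leaving polynomial risk where one-step training leads to exponentially small risk. We also extend the positive result to inducing points and finitely many tasks.

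## 1 INTRODUCTION

A kernel meta-learner can adapt to a task in closed form (Bertinetto et al., 2019; Patacchiola et al., 2020), or by gradient descent from a shared initial function (Anonymous, 2027). The second approach has two depths: the number $E$ of steps unrolled in training, and the number $T$ taken at test time. Models often keep improving far beyond $T=E$. Finn et al. (2017) observed this for MAML. In Table 10 of Anonymous (2027), a kernel trained with $E=1$ has error 0.879 at $T=1$ and 0.071 at $T=200$.

Existing theory does not say how far this improvement goes. The bounds of Anonymous (2027) take the learned representation as given, and their final rate assumes that training leaves a small residual. Yüksel et al. (2024) identify what one-step training learns in a Gaussian linear model, but leave open how it should be adapted at test time. A natural guess is that a short training horizon biases the kernel and that a longer one reduces the bias.

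For the risk reachable at large test depth, this guess is wrong. The optimal one-step kernel differs greatly from the task covariance, but it dominates the covariance of the error left by its own first step. It is therefore well suited to all later steps. With two or more steps, the objective also depends on the diagonal of the Gram matrix. This dependence can act as a trace penalty and remove weak directions entirely.

We make three contributions.

1. We prove that one-step training followed by early-stopped gradient descent competes with every predictor that is affine in the labels (Theorem 2). The constants are absolute. The stopping rule needs only the noise level and the support inputs, and its depth is optimal in the worst case up to a logarithm (Theorem 4).
2. We prove that this fails for every training depth $E\ge2$, whatever is done in the learned space at test time (Theorem 5). For Matérn-type tasks and stationary kernels, a second training step worsens the attainable rate from $n^{-\alpha}$ to $n^{-2\alpha/(2+\alpha)}$ (Theorem 6).
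3. We extend the positive result to approximate minimizers, including those learned from finitely many tasks in an induced space (Theorem 7 and Corollary 8).

## 2 RELATED WORK

**Gradient-based meta-learning.** Collins et al. (2022) and Yüksel et al. (2024) prove that head-only adaptation (Raghu et al., 2020) recovers a linear representation under Gaussian inputs. Saunshi et al. (2021) show that query losses favor low rank. In these works the discarded directions carry no signal, unlike those in Theorems 5 and 6. Wu et al. (2018) study short-horizon bias for learned step sizes.

**Optimal one-step learners.** In Gaussian linear models, the best one-step preconditioner is known (Ahn et al., 2023; Wu et al., 2024), also with a learned initialization (Zhang et al., 2024). Proposition 1 is a distribution-free form of this calculation. The last two works give the closest guarantees to ours: one step is within a constant of optimal ridge regression when the inputs are Gaussian and the signal-to-noise ratio is bounded. Theorem 2 needs neither condition and covers the regime where one step is far from optimal. Gatmiry et al. (2024) analyze multi-step training in a Gaussian model.

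**Closed-form methods and early stopping.** Regression with the true task mean and covariance is the classical best linear predictor; Lin et al. (2026) estimate these two quantities directly. Early stopping has been compared with ridge regression for a fixed kernel (Raskutti et al., 2014; Ali et al., 2019). Lemma A.3 is a comparison of the kind proved by Ali et al., and the accelerated schedule is a classical semi-iterative method (Engl et al., 1996). Such comparisons do not suffice here, because the learned kernel can understate the task covariance by a factor of $n$.

## 3 METHOD

### 3.1 Tasks and the closed-form oracle

A task $S\sim\mathcal P_{\rm task}$ has a regression function $f_S$. Given $S$, observations are independent copies of $(X,Y)$, where
$$X\sim P,\qquad Y=f_S(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X,S]=0,\qquad \mathbb E[\varepsilon^2\mid X,S]=\sigma^2\ge0 .$$
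The input distribution $P$ is arbitrary and is the same for all tasks. Define
$$\mu(x)=\mathbb E f_S(x),\qquad k_\star(x,x')=\operatorname{Cov}(f_S(x),f_S(x')),\qquad v(x)=k_\star(x,x)+\sigma^2,$$
and assume $0<v(x)<\infty$. The excess transfer risk of a predictor $\hat f$ is
$$\mathcal R(\hat f)=\mathbb E\|\hat f-f_S\|^2,\qquad \|g\|^2=\mathbb E\big[g(X)^2/v(X)\big].\tag{1}$$
A problem is *standardized* if $v\equiv1$, in which case (1) is the usual excess mean squared error. Stationary tasks and random-phase sinusoids are standardized after rescaling the labels.

For a kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and independent inputs $X_0,\dots,X_m$, let
$$V_m(k,s)=\mathbb E\Big[\frac1{v(X_0)}\min_{a\in\mathbb R^m}\Big\{\Big|\phi(X_0)-\sum_{i=1}^m a_i\phi(X_i)\Big|^2+s|a|^2\Big\}\Big].\tag{2}$$
Then $\mathcal R^\star_m:=V_m(k_\star,\sigma^2)$ is the least $m$-shot risk of any predictor that is affine in the labels, with arbitrary dependence on the inputs. This class contains ridge regression and gradient descent with every kernel, initial function and depth. For Gaussian tasks and noise, $\mathcal R^\star_m$ is the Bayes risk.

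### 3.2 Meta-training at depth $E$

Given an initial function $f_0$, a kernel $k$ and $n$ support observations, define
$$f_{j}=f_{j-1}+\sum_{i=1}^n k(\cdot,X_i)\,\frac{Y_i-f_{j-1}(X_i)}{v(X_i)},\qquad \mathcal F_E(f_0,k)=\mathcal R(f_E).\tag{3}$$
The step size is absorbed into the scale of $k$. For standardized problems, $\mathcal F_E$ is the population version of the outer objective of Anonymous (2027), up to constants. Unless stated otherwise, it is minimized over all initial functions and all positive semidefinite kernels.

### 3.3 Test-time adaptation

A new task supplies $N\ge n$ observations. Let $\mathbf K=[k(X_i,X_l)]_{i,l\le N}$ and $\Lambda=\lambda_{\max}(\mathbf K)$. We take the trained step once, and then take ordinary gradient steps on the same data:
$$f_1=f_0+\frac nN\sum_{i=1}^N k(\cdot,X_i)\frac{Y_i-f_0(X_i)}{v(X_i)},\qquad f_j=f_{j-1}+\tau_j\sum_{i=1}^N k(\cdot,X_i)\big(Y_i-f_{j-1}(X_i)\big).\tag{4}$$
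The schedule $\tau_2,\dots,\tau_T$ may depend on the support inputs. Put $r(\lambda)=\prod_{j=2}^T(1-\tau_j\lambda)$. The schedule has *length* $t>0$ if
$$(1-t\lambda)_+\le r(\lambda)\le\min\{1,1/(t\lambda)\}\qquad\text{for }0\le\lambda\le\Lambda.\tag{5}$$
By Lemma A.2, two examples are:

- *Plain:* any steps with $0\le\tau_j\le1/\Lambda$ that sum to $t$.
- *Accelerated:* $T=\max\{1,\lceil\sqrt{t\Lambda}\,\rceil\}$ and $\tau_{j+1}=t/(T\sin(\pi j/T))^2$ for $1\le j<T$.

> **Algorithm 1: One-step training and early-stopped testing.**
> 1. **Meta-training.** Minimize $\mathcal F_1$ to obtain $(f_0,k)$.
> 2. **Meta-test.** Apply (4) with a schedule of length $t$ and return $f_T$.

## 4 THEORY

We first identify the one-step optimum and bound its risk at every test depth. We then give lower bounds for the test depth and for deeper training, and finally treat finitely many tasks. All proofs are in the appendices.

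### 4.1 The one-step optimum

Regard $\psi(x)=f_S(x)-\mu(x)$ as a vector in $L^2(\mathcal P_{\rm task})$, so that $\psi$ is a feature map for $k_\star$. The operator $\Sigma=\mathbb E[\psi(X)\otimes\psi(X)/v(X)]$ has trace at most one. Define
$$\phi_1(x)=\big(I+(n-1)\Sigma\big)^{-1/2}\psi(x),\qquad k_1(x,x')=\langle\phi_1(x),\phi_1(x')\rangle.\tag{6}$$

**Proposition 1** (One-step optimum). *The pair $(\mu,k_1)$ minimizes $\mathcal F_1$. The optimal kernel is unique up to null sets. So is the initial function, unless $\sigma=0$ and $\Sigma$ has rank one. After one step of (3), the error $f_S-f_1$ has covariance kernel $\langle\phi_1(x),(I-\Sigma)\phi_1(x')\rangle$, which is dominated by $k_1$.*

Training thus replaces each eigenvalue $\lambda$ of the task covariance by $\lambda/(1+(n-1)\lambda)\le1/n$. The last assertion resembles the relation between the Kalman gain and the posterior covariance. The proof also covers nonsymmetric $k$, so the weights $1/v$ in (3) are the ones that training would select.

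### 4.2 Excess transfer risk beyond the training depth

**Theorem 2** (One-step training is universal). *Run Algorithm 1 with $(\mu,k_1)$. For every problem of Section 3.1, all $N\ge n\ge1$, every $t>0$ and every integer $b\ge2$,*
$$\mathcal R(f_T)\le 2(1+\sqrt b)^2\,\max\{1,t\sigma^2\}\;V_{N-\lceil N/b\rceil}(k_\star,1/t).\tag{7}$$

For $t\le\sigma^{-2}$, the trajectory competes with the oracle for a problem whose noise variance is $1/t$. No condition is placed on the spectrum, the eigenfunctions or the tails.

**Corollary 3** (Stopping rule). *If $\sigma>0$ and $t=\sigma^{-2}$, then*
$$\mathcal R(f_T)\le12\,\mathcal R^\star_{\lfloor N/2\rfloor}.\tag{8}$$
*If $\sigma=0$, the same bound holds for $\limsup_{t\to\infty}\mathcal R(f_T)$. For a standardized problem with $N=n$ and $\sigma>0$, the plain schedule achieves (8) with $\mathbb ET=O(\sigma^{-2}\log 2n)$, and the accelerated schedule with $\mathbb ET=O(\sigma^{-1}\sqrt{\log 2n})$.*

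The rule uses no additional labels from the new task. Misjudging $\sigma^2$ by some factor increases the bound by at most that factor.

Larger $b$ brings the oracle's sample size as close to $N$ as desired, at a proportional cost in the constant. Some such cost is necessary: Appendix C gives a problem with $N=n$ on which every schedule has risk at least $(n/10)\,\mathcal R^\star_n$.

If the first step uses $n$ observations and the later steps use $m$ others, the comparison with the $m$-shot oracle holds at each query point, with constant 2. That variant covers the unweighted risk and arbitrary query distributions. The main difficulty in Theorem 2 is that all steps reuse the same data.

### 4.3 Optimality of the test depth

Consider a standardized problem, any pair $(f_0,k)$, and gradient descent with steps $\tau_1,\tau_2,\ldots\ge0$. The number and sizes of the steps may depend on the support inputs. Call the schedule *stable* if $|\prod_{j\ge1}(1-\tau_j\lambda)|\le1$ on $[0,\Lambda]$. Call it *conservative* if, in addition, $\tau_j\Lambda\le1$ for $j\ge2$. By (5), both schedules in Corollary 3 are stable, and the plain one is conservative.

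**Theorem 4** (Depth lower bound for all kernels). *There are absolute constants $c,C>0$ with the following property. Let $n\ge1000$, $T\ge1$ and $\sigma^2\le1/2$. There is a standardized problem with $\mathcal R^\star_{\lfloor n/2\rfloor}\le C\sigma^2T$ on which every initial function, kernel and conservative schedule of expected depth at most $T$ has $n$-shot risk at least $c$. The same statement holds for stable schedules with $C\sigma^2T^2$ in place of $C\sigma^2T$.*

A guarantee like (8) therefore needs depth of order $\sigma^{-2}$, or $\sigma^{-1}$ with acceleration, however the kernel is trained.

### 4.4 Deeper training discards part of the task space

Call a training depth $E\ge1$ *universal* if there are constants $c,C>0$ such that the following holds for every standardized problem and every $n$. For some minimizer of $\mathcal F_E$, the infimum of the $n$-shot risk over test schedules is at most $C\mathcal R^\star_{\lfloor cn\rfloor}$. Write $\mathcal H_k$ for the RKHS of $k$. Every gradient iterate lies in $f_0+\mathcal H_k$.

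**Theorem 5** (No other depth is universal). *Fix $E\ge2$. For all large $n$ there is a noiseless standardized problem on three input points such that $\mathcal R^\star_m\le(3/4)^m$ for every $m$, the minimum of $\mathcal F_E$ is attained, and every minimizer $(f_0,k)$ satisfies*
$$\mathcal R(\hat f)\ge\tfrac12n^{-E-1}\qquad\text{for every predictor }\hat f\text{ with values in }f_0+\mathcal H_k .$$
*Consequently, $E$ is universal if and only if $E=1$.*

The lower bound holds for any test depth and any number of test observations. The same effect changes the rate of convergence for a fixed, standard task distribution.

**Theorem 6** (Matérn-type tasks). *Let $P$ be uniform on the circle and let $\sigma=0$. Let the tasks be centered and stationary, with unit variance and Fourier spectrum $\lambda_j\asymp(1+|j|)^{-1-\alpha}$, where $\alpha>0$. For large $n$, the minimum of $\mathcal F_2$ over initial functions and continuous stationary kernels is attained, and every optimal kernel has rank of order $n^{2/(2+\alpha)}$. The $n$-shot risks are as follows.*

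| Training depth | Risk at $T=E$ | Infimum over test schedules |
|---|---|---|
| $E=1$ | $\Theta(n^{-\alpha/(1+\alpha)})$ | $O(n^{-\alpha})$ |
| $E=2$ | $\Theta(n^{-2\alpha/(2+\alpha)})$ | $\Theta(n^{-2\alpha/(2+\alpha)})$ |

The kernel $k_1$ is stationary here, so both rows concern the same kernel class. For $\alpha=1$, the one-step model improves from $n^{-1/2}$ to $n^{-1}$, while the two-step model stays at $n^{-2/3}$.

### 4.5 Inducing points and finitely many tasks

In this subsection the problem is standardized and $N=n$. Let $\lambda_j(k)$ denote the eigenvalues of the integral operator of $k$, in decreasing order.

**Theorem 7** (Approximate minimizers). *Suppose $\|f_0-\mu\|_\infty\le B$ and $\mathcal F_1(f_0,k)-\min\mathcal F_1\le\epsilon\le1/n$. Run (4) with $(f_0,k)$ and a schedule of length $t$, where $1\le t\le\sigma^{-2}$. For an absolute constant $C$ and every integer $d\ge0$,*
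$$\mathcal R(f_T)\le C(1+B^2)\Big\{V_{\lfloor n/2\rfloor}(k_\star,1/t)+t\Big[\epsilon+\sqrt{d\epsilon/n}+\sum_{j>d}\big(\lambda_j(k)+\lambda_j(k_\star)\big)\Big]\Big\}.$$

This applies to any architecture and any optimizer. For a concrete case, let $k_0$ be a base kernel with $k_0(x,x)\le1$ and $\lambda_j(k_0)\le C_\alpha j^{-1-\alpha}$. Fix $p$ inducing points $Z$ with an invertible Gram matrix, and put
$$\phi_Z(x)=k_0(Z,Z)^{-1/2}k_0(Z,x),\qquad R(Z)=\mathbb E\big[k_0(X,X)-|\phi_Z(X)|^2\big].$$
Consider the models $f_0=\beta^\top\phi_Z$ and $k(x,x')=\phi_Z(x)^\top A\phi_Z(x')$, where $|\beta|\le B$, $A\succeq0$ and $\operatorname{tr}A\le B^2$.

**Corollary 8** (Finitely many tasks). *Suppose $\sigma>0$, $|Y|\le B$ and $\|f_S\|_{\mathcal H_{k_0}}\le B$. Minimize the empirical one-step query loss over these models, using $M$ independent tasks with $n$ support points and one query point each. Let*
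$$\epsilon=Cn^2\Big(R(Z)+\sqrt{\log(2/\delta)/M}\Big).$$
*If $\epsilon\le1/n$, then with probability at least $1-\delta$, adaptation with $t=\sigma^{-2}$ satisfies*
$$\mathcal R(f_T)\le C\Big(\mathcal R^\star_{\lfloor n/2\rfloor}+\sigma^{-2}\epsilon^{\alpha/(2\alpha+1)}\Big).$$
*Here $C$ depends only on $B$, $\alpha$ and $C_\alpha$.*

Inducing points with $R(Z)=O(p^{-\alpha})$ exist (Anonymous, 2027, Lemma 9). Polynomially many inducing points and tasks therefore suffice for any given additive accuracy. No assumption on the residual of the trained representation is needed.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The analysis requires squared loss and inputs that are independent of the task. When $v$ is not constant, the first step is weighted, and (7) bounds the weighted risk. Theorem 4 is a worst-case statement, and deeper training can shorten adaptation on particular problems. Theorems 5 and 6 concern exact population minimizers on noiseless problems. They do not predict which depth is best for a fixed architecture; the experiments of Anonymous (2027) favor deeper training. The dependence on $M$ and $p$ in Corollary 8 is not optimized.

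**Conclusion.** A kernel trained through one gradient step supports near-optimal adaptation at every noise level, with nearly the least test depth possible in the worst case. Training through any larger fixed number of steps can remove directions that no amount of adaptation restores.

## A NOTATION AND PRELIMINARIES

### A.1 Notation

The map $(S,x)\mapsto f_S(x)$ is measurable and $L^2(\mathcal P_{\rm task})$ is separable. Kernels have measurable feature maps into separable Hilbert spaces, with $\mathbb E[k(X,X)/v(X)]<\infty$. Initial functions satisfy $\|f_0-\mu\|<\infty$. We write $|\cdot|$ for Euclidean and feature-space norms, and $k\preceq k'$ if $k'-k$ is positive semidefinite. The integral operators of $k,k_1,k_\star$ on $L^2(P/v)$ are $K,K_1,K_\star$. Put
$$\tilde f=f_S-\mu,\qquad \tilde Y_i=Y_i-\mu(X_i),\qquad \Psi=(I+(n-1)\Sigma)^{-1}.$$

For a feature map $\phi$ and support inputs $\mathbf X$, let $\Phi w=(\langle\phi(X_i),w\rangle)_i$, so that $\mathbf K=\Phi\Phi^*$. Define
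$$H=\Phi^*\Phi,\qquad G=(I+tH)^{-1},\qquad \Gamma=\mathbb E[\phi(X)\otimes\phi(X)/v(X)].$$
Then $\|\langle\phi,w\rangle\|^2=\langle w,\Gamma w\rangle$ and $\|\Gamma\|_{\rm op}=\|K\|_{\rm op}$. For $\phi=\phi_1$, the bound $\Sigma\preceq I$ gives
$$\Gamma=\Sigma\Psi\preceq I/n,\qquad I-n\Sigma\Psi=(I-\Sigma)\Psi.\tag{9}$$
Finally, let $q(\lambda)=(1-r(\lambda))/\lambda$ and $\mathcal Ay=\langle\phi(\cdot),\Phi^*q(\mathbf K)y\rangle$. Summing the later steps of (4) gives
$$f_T=f_1+\mathcal A(\mathbf Y-f_1(\mathbf X)),\qquad \Phi^*q(\mathbf K)\Phi=I-r(H).\tag{10}$$

### A.2 Auxiliary lemmas

**Lemma A.1.** *$V_m(k,s)$ is nonincreasing in $m$ and nondecreasing in $k$ and $s$. It tends to $V_m(k,0)$ as $s\downarrow0$, and $V_m(k,\kappa s)\le\kappa V_m(k,s)$ for $\kappa\ge1$. For $s=1/t$, the minimum in (2) equals $\langle\phi(X_0),G\phi(X_0)\rangle$. Hence $V_m(k,1/t)=\mathbb E\operatorname{tr}(\Gamma G)$, where $G$ is built from $m$ inputs.*

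*Proof.* The first claims follow from (2) and dominated convergence. The last is the ridge regression formula. □

**Lemma A.2.** *The plain and accelerated schedules satisfy (5). Under (5), for $0\le\lambda\le\Lambda$,*
$$r(\lambda)^2+\lambda q(\lambda)^2/t\le2/(1+t\lambda),\qquad \lambda q(\lambda)^2\le t .$$

*Proof.* Put $u=t\lambda$. The plain schedule has $(1-u)_+\le r\le e^{-u}$, which gives (5). For the accelerated schedule, write $u=T^2\sin^2(\theta/2)$. Comparing roots shows that $r$ is the Fejér polynomial
$$r=\frac{\sin^2(T\theta/2)}{T^2\sin^2(\theta/2)}=\frac1{T^2}\sum_{j,l=1}^T\cos((j-l)\theta).$$
Thus $0\le r\le\min\{1,1/u\}$. The inequality $1-\cos(j\theta)\le2j^2\sin^2(\theta/2)$ gives $1-r\le u/3$.

The expression $r^2+(1-r)^2/u$ is convex in $r$, so it suffices to check the endpoints in (5). For $u\le1$, its values there are $(1+u^3)/(1+u)$ and $1$. For $u\ge1$, they are $1/u$ and $(1+u^{-3})/(1+u)$. All four are at most $2/(1+u)$. Finally, $(1-r)^2\le\min\{1,u\}^2\le u$. □

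**Lemma A.3.** *Let $g$ be a random function that is independent of $\mathbf X$ and, given $\mathbf X$, uncorrelated with the noise vector $\boldsymbol\varepsilon$. Suppose its second-moment kernel is dominated by $k$. For every $x$,*
$$\mathbb E\Big[\big(g-\mathcal A(g(\mathbf X)+\boldsymbol\varepsilon)\big)(x)^2\,\Big|\,\mathbf X\Big]\le2\max\{1,t\sigma^2\}\,\langle\phi(x),G\phi(x)\rangle .$$

*Proof.* The weights of $\mathcal A$ at $x$ are $a=q(\mathbf K)\Phi\phi(x)$. The left side is at most
$$|\phi(x)-\Phi^*a|^2+\sigma^2|a|^2=\big\langle\phi(x),\big(r(H)^2+\sigma^2Hq(H)^2\big)\phi(x)\big\rangle.$$
Apply Lemma A.2. □

**Lemma A.4** (Tropp, 2015, Theorem 7.2.1). *Let $W_i$ be independent random matrices with $0\preceq W_i\preceq I$ and $\sum_i\mathbb EW_i\preceq Q$, where $\|Q\|_{\rm op}=1$. Then $\mathbb E\lambda_{\max}(\sum_iW_i)\le e-1+\log(2\operatorname{tr}Q)$.*

## B PROOF OF PROPOSITION 1

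Let $f_1$ be the result of one step of (3) with $(\mu,k_1)$. Since $\mathbb E[\tilde Y_1^2\mid X_1=z]=v(z)$,
$$\mathbb E[(f_S-f_1)(x)\,\tilde Y_1\mid X_1=z]=\big\langle\psi(x),\big(I-\Psi-(n-1)\Psi\Sigma\big)\psi(z)\big\rangle=0 .$$
So $(f_S-f_1)(x)$ is orthogonal to every square-integrable sum $\sum_ia(X_i)\tilde Y_i$. Both this error and these sums have mean zero given the inputs. For any pair $(f_0,k)$, put $D=K-K_1$ and $d_0=\mu-f_0$. Expanding the square gives
$$\mathcal F_1(f_0,k)-\mathcal F_1(\mu,k_1)=n\|D\|_{\rm HS}^2+n(n-1)\operatorname{tr}(DK_\star D^*)+\mathbb E\Big\|d_0-\sum_i\frac{k(\cdot,X_i)d_0(X_i)}{v(X_i)}\Big\|^2 .\tag{11}$$
This proves optimality, and shows that any minimizer has $k=k_1$ almost everywhere. The two kernels then have the same Gram matrices almost surely. Indeed, the difference of their inner products is continuous, so it vanishes on all pairs from the support of the law of $(\phi(X),\phi_1(X))$.

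A minimizer also satisfies $d_0=nK_1d_0$. This forces $d_0=0$ unless $\Sigma$ has eigenvalue one, which requires $\sigma=0$ and rank one.

By the orthogonality above and (9), the covariance of the error is
$$\mathbb E[(f_S-f_1)(x)\tilde f(x')]=\langle\psi(x),(I-n\Psi\Sigma)\psi(x')\rangle=\langle\phi_1(x),(I-\Sigma)\phi_1(x')\rangle. \qquad\square$$

## C PROOF OF THE EXCESS TRANSFER RISK BOUND

**Proof of Theorem 2.** Take $\phi=\phi_1$. Put $m=N-\lceil N/b\rceil$ and $V=V_m(k_1,1/t)$. Since $k_1\preceq k_\star$, it suffices to prove (7) with $V$ as its last factor. Define
$$h_i=\frac{\phi(X_i)\tilde Y_i}{v(X_i)},\qquad \bar h=\mathbb E[h_1\mid S],\qquad \zeta=\frac nN\sum_{i=1}^N(h_i-\bar h),\qquad g=\tilde f-n\langle\phi,\bar h\rangle .$$
Then $f_S-f_1=g-\langle\phi,\zeta\rangle$. By (10),
$$f_S-f_T=\big[g-\mathcal A(g(\mathbf X)+\boldsymbol\varepsilon)\big]-\langle\phi,r(H)\zeta\rangle.\tag{12}$$

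*The first term.* The function $g$ depends only on the task. As a vector in $L^2(\mathcal P_{\rm task})$,
$$g(x)=(I-n\Sigma\Psi)\psi(x)=(I-\Sigma)\Psi^{1/2}\phi(x).$$
The operator $(I-\Sigma)\Psi^{1/2}$ is a contraction, so the second-moment kernel of $g$ is dominated by $k_1$. By Lemmas A.3 and A.1, the first term has mean squared norm at most $2\max\{1,t\sigma^2\}V$.

*The second term.* Here $H$ and $\zeta$ are dependent. The bound $\Gamma\preceq I/n$ lets us pass to a quantity that is monotone in the sample. By Lemma A.2,
$$\|\langle\phi,r(H)\zeta\rangle\|^2\le\frac1n|r(H)\zeta|^2\le\frac2n\langle\zeta,G\zeta\rangle .$$
Split the indices into $b$ blocks of sizes $N_l\le\lceil N/b\rceil$, and write $\zeta=\sum_l\zeta_l$ accordingly. Let $G_l$ be defined like $G$, using only the inputs outside block $l$. Then $G\preceq G_l$, and therefore
$$\langle\zeta,G\zeta\rangle\le b\sum_l\langle\zeta_l,G\zeta_l\rangle\le b\sum_l\langle\zeta_l,G_l\zeta_l\rangle .$$
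Given $S$ and $G_l$, the summands of $\zeta_l$ are independent and centered. For $i$ in block $l$, the vector $h_i$ is independent of $G_l$, because inputs are independent of the task. Also $\mathbb E[h_i\otimes h_i]=\Gamma$. Bounding each variance by a second moment gives
$$\mathbb E\langle\zeta_l,G_l\zeta_l\rangle\le\frac{n^2N_l}{N^2}\,\mathbb E\operatorname{tr}(\Gamma G_l)\le\frac{n^2N_l}{N^2}V .$$
The second term thus has mean squared norm at most $2b(n/N)V\le2bV$. Minkowski's inequality in (12) gives (7). □

**Proof of Corollary 3.** Take $b=2$ and note that $2(1+\sqrt2)^2<12$. The case $\sigma=0$ follows from Lemma A.1.

For the depth, suppose $v\equiv1$ and $N=n$. Then $|\phi_1|\le1$, and $\mathbb EH=n\Gamma\preceq I$ has trace at most $n$. Raise its top eigenvalue to one to obtain $Q$ with $\operatorname{tr}Q\le n+1$. Lemma A.4, applied to finite-dimensional compressions and followed by monotone convergence, gives $\mathbb E\Lambda\le2+\log(2n+2)$. The plain schedule can be chosen with $T\le2+t\Lambda$, and the accelerated schedule has $T\le1+\sqrt{t\Lambda}$. □

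**Remark** (Separate samples). If the first step uses its own $n$ observations, then Proposition 1 shows that $g=f_S-f_1$ meets the conditions of Lemma A.3. Together with $k_1\preceq k_\star$, this gives the pointwise comparison stated in Section 4.2.

**Remark** (Equal sample sizes). Let $P$ be uniform on two points, with $\sigma=0$, $\mu=0$ and $n\ge2$. Let the two task values have unit variance and correlation $1-2/n$. Then $\mathcal R^\star_n\le2^{-n}\cdot4/n$. Both eigenvalues of $k_1$ lie in $[1/(2n),1/n]$, so its correlation $\rho$ lies in $[0,1/3]$. With probability $2^{1-n}$ all support inputs coincide, and every iterate is proportional to $(1,\rho)$, up to the order of the points. The conditional risk is then at least $\frac{(1-\rho)^2}{2(1+\rho^2)}\ge\frac15$. Hence $\mathcal R(f_T)\ge(n/10)\,\mathcal R^\star_n$.

## D PROOF OF THE DEPTH LOWER BOUND

Put $\Theta=7000\,T$ in the conservative case and $\Theta=2\cdot10^6\,T^2$ in the stable case. Let $\eta=1/(160\Theta)$, $d=\lfloor n/4\rfloor$ and $m=\lfloor n/2\rfloor$. An input consists of a uniform index $J\in\{1,\dots,d\}$ and an independent vector $w\sim\mathcal N(0,I_d/d)$. Set
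$$z=e_J+\sqrt\eta\,w,\qquad u=z/|z|,\qquad f_S=\langle\xi,u\rangle,\qquad \xi\sim\mathcal N(0,(1-\sigma^2)I_d).$$
This problem is standardized, and $\mathbb E[uu^\top]=I/d$ by symmetry.

*The oracle.* Regress $|z_i|Y_i$ on $z_i$ by least squares, using $m$ observations with design matrix $\mathbf Z$. This gives
$$\mathcal R^\star_m\le\sigma^2\,\mathbb E\Big[\max_i|z_i|^2\,\big((\mathbf Z^\top\mathbf Z)^{-1}\big)_{11}\Big].$$
The reciprocal of the last factor is the squared distance from the first column of $\mathbf Z$ to the span of the others. Given those columns and the indices $J_i$, it stochastically dominates $(\eta/d)\chi^2_{d+1}$. The last factor therefore has second moment at most $2/\eta^2$. Moreover,
$$\mathbb E\max_i|w_i|^4\le2+2\sum_i\operatorname{Var}|w_i|^2=2+4m/d,$$
so $\mathbb E\max_i|z_i|^4=O(1)$. The Cauchy–Schwarz inequality gives $\mathcal R_m^\star=O(\sigma^2/\eta)$, as claimed.

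*Gradient descent has small weights.* Let $T'$ be the realized depth and $\bar r(\lambda)=\prod_{j=1}^{T'}(1-\tau_j\lambda)$. Markov's inequality for polynomials states that a polynomial of degree at most $T'$ bounded by one on $[0,\Lambda]$ has derivative bounded by $2T'^2/\Lambda$ there. Thus $1-\bar r(\lambda)\le2T'^2\lambda/\Lambda$ for a stable schedule.

For a conservative schedule, the factors with $j\ge2$ have product at least $1/2$ at $\lambda=\Lambda/(2T')$. Stability then gives $\tau_1\le6T'/\Lambda$, and hence $1-\bar r(\lambda)\le7T'\lambda/\Lambda$ on $[0,\Lambda]$.

Let $X_0$ be the query. By exchangeability and the bound on $\mathbb ET'$, the event
$$T'\le1000\,T,\qquad k(X_0,X_0)\le\max_{1\le i\le n}k(X_i,X_i)$$
has probability at least $0.998$. On this event $k(X_0,X_0)\le\Lambda$. The prediction at $X_0$ is affine in the labels, with a weight vector $a$ satisfying
$$|a|^2\le k(X_0,X_0)\sup_{0<\lambda\le\Lambda}\frac{(1-\bar r(\lambda))^2}{\lambda}\le2\Theta .$$
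If $\Lambda=0$, then $a=0$.

*Small weights predict poorly.* With probability $(1-1/d)^n\ge e^{-5}$, the index $J_0$ differs from all support indices. Condition on such indices. The distance from $e_J$ to the line through $z$ is at most $|z-e_J|$, so $1-u_J^2\le\eta|w|^2$. By symmetry among the other coordinates,
$$\mathbb E[1-u_{0,J_0}^2]\le\eta,\qquad \mathbb E\sum_{i=1}^nu_{i,J_0}^2\le\frac{n\eta}{d-1}\le5\eta.$$
With conditional probability at least $1/2$, we have both $u_{0,J_0}^2\ge1-4\eta$ and $\sum_iu_{i,J_0}^2\le20\eta$. All the events considered hold together with probability at least $e^{-5}/2-0.002>0.001$. On their intersection, the risk given the inputs is at least
$$(1-\sigma^2)\Big(u_{0,J_0}-\sum_ia_iu_{i,J_0}\Big)^2\ge\tfrac12\big(0.98-\sqrt{40\Theta\eta}\big)^2>0.1 .$$
This proves Theorem 4 with $c=10^{-4}$. □

## E PROOFS FOR DEEPER TRAINING

In both theorems $\mu=0$ and $\sigma=0$. A nonzero initial function adds a nonnegative term to $\mathcal F_E$. The kernel of any minimizer therefore minimizes $\mathcal F_E(0,\cdot)$, and we set $f_0=0$ when determining it.

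### E.1 Proof of Theorem 5

Implicit constants may depend on $E$. Give the points $0,+,-$ probabilities $\frac12,\frac14,\frac14$. With $\omega=n^{-E-1}$ and independent standard normal variables $\xi_i$, let
$$f_S(0)=\xi_1,\qquad f_S(\pm)=\sqrt{1-\omega}\,\xi_2\pm\sqrt\omega\,\xi_3 .$$
Predicting the observed label at a seen point, and zero elsewhere, shows that $\mathcal R_m^\star\le(3/4)^m$.

Use the orthonormal basis $e_1=\sqrt2\,\mathbf 1_0$, $e_2=\sqrt2(\mathbf 1_++\mathbf 1_-)$, $e_3=\sqrt2(\mathbf 1_+-\mathbf 1_-)$. The task covariance is $\frac12\operatorname{diag}(1,1-\omega,\omega)$. A kernel is a matrix $L=nK\succeq0$. If $n_0,n_\pm$ are the support counts, one step multiplies the error by $I-LW$, where
$$W=\begin{pmatrix}1+\gamma&0&0\\0&1-\gamma&\eta\\0&\eta&1-\gamma\end{pmatrix},\qquad \gamma=\frac{2n_0-n}{n},\qquad \eta=\frac{2(n_+-n_-)}n .$$
The variable $\gamma$ is symmetric. Given $\gamma$, the variable $\eta$ is symmetric with variance $2(1-\gamma)/n$. The pair $\sqrt n(\gamma,\eta)$ converges with all moments to $(Z_1,\sqrt2Z_2)$, where $Z_1,Z_2$ are independent standard normal variables. With $u_s^j=(I-LW)^se_j$, the objective is
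$$F(L)=\tfrac12\,\mathbb E\big[|u_E^1|^2+(1-\omega)|u_E^2|^2+\omega|u_E^3|^2\big].$$
At $L_0=\operatorname{diag}(1,1,0)$ we have $n^EF(L_0)\to c_E:=\mathbb EZ_1^{2E}$. Let $\mathcal L_n=\{L\succeq0:F(L)\le F(L_0)\}$, and take any sequence $L=L_n\in\mathcal L_n$.

**Step 1: $L$ approaches $L_0$.** On the event $\Omega=\{|\gamma|+|\eta|\le n^{-1/4}\}$, we have $W=I+o(1)$. The matrix $I-LW$ is self-adjoint for the inner product $\langle\cdot,W\cdot\rangle$. Jensen's inequality for its spectral measure gives $|u_E^j|^2\ge(1-o(1))|u_1^j|^{2E}$ on $\Omega$, uniformly in $L$. With $a_j=\sqrt n(I-L)e_j$,
$$\sqrt n\,u_1^1=a_1-\sqrt n\gamma\,Le_1,\qquad \sqrt n\,u_1^2=a_2+\sqrt n\gamma\,Le_2-\sqrt n\eta\,Le_3 .$$
The second-moment matrix of $(1,\sqrt n\gamma,\sqrt n\eta)\mathbf 1_\Omega$ tends to $\operatorname{diag}(1,1,2)$. Since $n^EF(L)$ is bounded, so are $a_1$, $a_2$ and $Le_3$. In particular, $\mathcal L_n$ is compact for large $n$.

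Pass to a subsequence on which $a_j\to\bar a_j$ and $L_{33}\to\bar\ell$. By symmetry of $L$, we have $Le_3\to\bar\ell e_3$, so
$$2c_E\ge\mathbb E|\bar a_1-Z_1e_1|^{2E}+\mathbb E|\bar a_2+Z_1e_2-\sqrt2\,\bar\ell Z_2e_3|^{2E}.$$
Each term is at least $c_E$, and the second exceeds $c_E$ if $\bar\ell\ne0$. Hence $L_{33}\to0$.

**Step 2: the third row is much smaller.** Write $c=(L_{31},L_{32})$, $\ell=L_{33}$ and $\rho=n^{-1/2}+|\gamma|+|\eta|\le4$. Fix $j\in\{1,2\}$ and $1\le s\le E$. Step 1 gives $u_s^j=O(\rho)$. Also
$$u_s^j=e_j-LWy,\qquad y=\sum_{i<s}u_i^j=e_j+O(\rho).$$
The third coordinate of this identity gives $(u_s^j)_3=O(|c|+|\ell|\rho)$. It follows that
$$(Wy)_3=\eta y_2+(1-\gamma)y_3=\eta\mathbf 1_{j=2}+O(\rho^2+|c|+|\ell|\rho).$$
Substituting again,
$$(u_E^j)_3=-c_j-\ell\eta\,\mathbf 1_{j=2}+O\big((\rho+|\ell|)(|c|+|\ell|\rho)\big).\tag{13}$$
Thus $\sum_{j\le2}\mathbb E(u_E^j)_3^2=(1+o(1))(|c|^2+2\ell^2/n)$. Since $F(L)=O(n^{-E})$, we obtain $c=O(n^{-E/2})$ and $\ell=O(n^{-(E-1)/2})$.

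**Step 3: local convexity.** Write the upper left $2\times2$ block of $L$ as $I+A/\sqrt n$. Put $\tilde c=n^{E/2}c$, $\tilde\ell=n^{(E-1)/2}\ell$ and $\vartheta=(A,\tilde c,\tilde\ell)\in\mathbb R^6$. By Steps 1 and 2, $\vartheta$ is bounded on $\mathcal L_n$, uniformly for large $n$. The function $F_n(\vartheta)=n^EF(L)$ extends to a polynomial of degree at most $2E$ on $\mathbb R^6$.

Fix $\vartheta$. Since $E\ge2$, we have $\ell\to0$, so (13) applies and $(u_s^j)_3=O(\rho^E)$. Let $J=\operatorname{diag}(1,-1)$. The upper left block of $I-LW$ is $-(A/\sqrt n+\gamma J)+O(\rho^2)$, and its upper right block is $O(\rho)$. By induction, the first two coordinates of $u_s^j$ equal $(-A/\sqrt n-\gamma J)^se_j+O(\rho^{s+1})$ for $s\le E$. Therefore
$$F_n(\vartheta)\to F_\infty(\vartheta)=\tfrac12\big[\mathbb E\operatorname{tr}(A+Z_1J)^{2E}+|\tilde c|^2+2\tilde\ell^2\big].$$
The degrees are bounded, so this convergence holds in $C^2$ on bounded sets.

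The limit is convex and even. The quadratic part of its trace term is
$$E\cdot\mathbb E[Z_1^{2E-2}]\,\big((2E-1)(A_{11}^2+A_{22}^2)+2A_{12}^2\big).$$
Hence $F_\infty$ has a positive definite Hessian at zero, which is its unique minimizer. The sets $\mathcal L_n$ therefore shrink to $\vartheta=0$. For large $n$, they lie in a fixed ball on which $F_n$ is strictly convex.

**Step 4: the minimizer is singular.** Let $L^*=\operatorname{diag}(\ell_1,\ell_2,0)$ minimize $F$ among positive semidefinite matrices of this form. Then $L^*\in\mathcal L_n$, and the derivatives of $F$ in $L_{11}$ and $L_{22}$ vanish there. The off-diagonal derivatives vanish too, because $F$ is invariant under conjugation by $\operatorname{diag}(-1,1,1)$ and $\operatorname{diag}(1,1,-1)$.

It remains to differentiate in $\ell=L_{33}$. Put $\delta=1-\ell_2(1-\gamma)$. On $\operatorname{span}(e_2,e_3)$,
$$I-LW=\begin{pmatrix}\delta&-\ell_2\eta\\-\ell\eta&1-\ell(1-\gamma)\end{pmatrix}.$$
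At $\ell=0$, we have $u_E^2=\delta^Ee_2$ and $\partial_\ell(u_E^2)_2=\ell_2\eta^2\sum_{i=0}^{E-2}(i+1)\delta^i$. Since $\mathbb E[\ell_2\eta^2\mid\gamma]=2(1-\delta)/n$,
$$\partial_\ell F(L^*)=\frac{2(1-\omega)}n\,\mathbb E\Big[\sum_{i=0}^{E-2}\delta^{E+i}-(E-1)\delta^{2E-1}\Big]+O(\omega).\tag{14}$$
Also $\mathbb E|\delta|^i\asymp n^{-i/2}$ for each fixed $i$.

If $E$ is even, the term $\mathbb E\delta^E$ dominates the expectation in (14).

If $E$ is odd, the equation $\partial F/\partial L_{22}=0$ gives $\mathbb E\delta^{2E-1}=\mathbb E\delta^{2E}+O(\omega)>0$. Because $\gamma$ is symmetric, every odd moment of $\delta$ has the sign of $1-\ell_2$. Hence $\mathbb E\delta^E>0$. The positive term $\mathbb E\delta^{E+1}$ is present because $E\ge3$, and it dominates all higher powers.

In both cases, for a constant $c'>0$ and large $n$,
$$\partial_\ell F(L^*)\ge c'n^{-1-\lceil E/2\rceil}-O(n^{-E-1})>0.$$
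Strict convexity now gives $F(L)>F(L^*)+L_{33}\,\partial_\ell F(L^*)\ge F(L^*)$ for every other $L\in\mathcal L_n$. Thus $L^*$ is the unique optimal kernel, and $\mathcal H_k=\operatorname{span}(e_1,e_2)$.

A predictor in $f_0+\mathcal H_k$ has a deterministic $e_3$-coordinate, so its risk is at least $\omega/2$. This exceeds $C(3/4)^{\lfloor cn\rfloor}$ for any fixed constants $c,C>0$ once $n$ is large, so $E$ is not universal. Corollary 3 shows that $E=1$ is universal. □

### E.2 Proof of Theorem 6

Constants may depend on the spectrum. Let $e_j(x)=e^{2\pi\mathrm ijx}$.

**One-step training.** By Proposition 1,
$$\min\mathcal F_1=\sum_j\frac{\lambda_j(1-\lambda_j)}{1+(n-1)\lambda_j}\asymp n^{-\alpha/(1+\alpha)}.$$
By Corollary 3, it remains to show that $\mathcal R_m^\star=O(m^{-\alpha})$. We use the multilevel idea of Krieg (2019). At stage $i$, take $2^i$ fresh observations. Add to the predictor the empirical Fourier expansion of its current residual on the $\lfloor2^{i-\alpha-1}\rfloor$ lowest frequencies. If $R_i$ is the risk after stage $i$, each estimated coefficient has variance at most $2^{-i}R_{i-1}$. Hence
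$$R_i\le C2^{-i\alpha}+2^{-\alpha-1}R_{i-1},$$
and $R_i=O(2^{-i\alpha})$. The real part of this predictor is linear in fewer than $2^{i+1}$ labels, which proves the claim.

**The two-step objective.** Write $k(x,x')=\frac1n\sum_jw_je_j(x-x')$ with $w_j=w_{-j}\ge0$. Put $\kappa=\frac1n\sum_jw_j$ and $\theta=1-1/n$. Let $z_a$ be the support average of $e_a$ for $a\neq0$, and let $z_0=0$. For the target $e_i$, the two-step error has $j$th Fourier coefficient
$$(1-w_i)^2\mathbf 1_{j=i}-w_j(2-w_i-w_j)z_{i-j}+w_j\sum_mw_mz_{m-j}z_{i-m}.$$
For $a,b\ne0$,
$$z_az_b=U_{ab}+\frac{z_{a+b}+\mathbf 1_{a+b=0}}n,\qquad U_{ab}=\frac1{n^2}\sum_{l\ne l'}e_a(X_l)e_b(X_{l'}).$$
Constants, the variables $z_a$ and the variables $U_{ab}$ span mutually orthogonal spaces. Taking second moments gives
$$F=\sum_i\lambda_ib_i^2+\frac1n\sum_i\lambda_i\sum_{j\ne i}w_j^2d_{ij}^2+Q(w),\tag{15}$$
where
$$b_i=(1-w_i)^2+w_i(\kappa-w_i/n),\qquad d_{ij}=2-\kappa-\theta(w_i+w_j),$$
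$$Q(w)=\frac{n-1}{n^3}\sum_i\lambda_i\sum_jw_j^2\sum_{m\ne i,j}w_m(w_m+w_{i+j-m}).$$
We relax the problem by treating $\kappa$ as a separate variable, subject to $n\kappa\ge\sum_jw_j$. Both summands of $b_i$ remain nonnegative.

**Location of the minimizers.** Let $p=n^{2/(2+\alpha)}$ and $\epsilon=p^{-\alpha}=(p/n)^2$. The kernel with $w_j=\mathbf 1_{|j|\le p}$ has $F\le C\epsilon$. Every point of this sublevel set has three properties.

1. Since $b_0=O(\sqrt\epsilon)$, we have $w_0\to1$ and $\kappa=O(p/n)$.
2. Since $\sum_i\lambda_i(1-w_i)^4\le C\epsilon$, at least $cp$ weights exceed $1/2$. Thus $\kappa\asymp p/n$.
3. For the same reason, the set $\mathcal G=\{i:|1-w_i|\le\epsilon^{1/8}\}$ has $\sum_{i\in\mathcal G}\lambda_i=1-o(1)$.

By the first property and Fatou's lemma, the sublevel set is compact and $F$ is lower semicontinuous under coordinatewise convergence. A relaxed minimizer therefore exists. Fix one.

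Maximizing over $w_j$ gives $w_jd_{ij}\le(2-\theta w_i)_+^2/(4\theta)$. This bound is $\frac14+o(1)$ for $i\in\mathcal G$, and is at most $1/\theta$ for every $i$. Hence, for large $n$,
$$\partial_\kappa F=2\sum_i\lambda_ib_iw_i-\frac2n\sum_i\lambda_i\sum_{j\ne i}w_j^2d_{ij}\ge\big(2-\tfrac12-o(1)\big)\kappa\ge\kappa.\tag{16}$$
The constraint on $\kappa$ is therefore tight, so the relaxed and original problems have the same minimizers. Inequality (16) is the trace penalty mentioned in the introduction.

**Rank.** Suppose $0<w_l\le1/10$, and differentiate (15) in $w_l$ with $\kappa$ fixed. The terms with $i=l$ contribute at least $-C\lambda_l$. The contribution of $Q$ is nonnegative. The remaining terms contribute
$$\frac{2w_l}n\sum_{i\ne l}\lambda_i\,d_{il}(d_{il}-\theta w_l).$$
The product $d_{il}(d_{il}-\theta w_l)$ is always at least $-1/400$, and is at least $1/2$ for $i\in\mathcal G$. Since $l\notin\mathcal G$, this contribution is nonnegative.

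Including the dependence of $\kappa$ on $w_l$, the full derivative is at least $\kappa/n-C\lambda_l$. The same holds at $-l$. The sum of the two derivatives must vanish, so $\lambda_l\ge cp/n^2=cp^{-1-\alpha}$ and $|l|=O(p)$. In addition, at most $10n\kappa=O(p)$ weights exceed $1/10$. With the second property above, the rank is of order $p$.

Every predictor in $f_0+\mathcal H_k$ thus has deterministic coefficients outside a fixed set of $O(p)$ frequencies. Its risk is at least $cp^{-\alpha}=c\epsilon$, which matches the upper bound on $F$. □

## F PROOFS FOR APPROXIMATE MINIMIZERS

**Proof of Theorem 7.** Let $m=\lfloor n/2\rfloor$, $D=K-K_1$ and $d_0=\mu-f_0$. From (11), Jensen's inequality and $K_\star\preceq I$,
$$\|D\|_{\rm HS}^2\le\epsilon/n,\qquad n^2\operatorname{tr}(DK_\star D)+\|(I-nK)d_0\|^2\le\epsilon.\tag{17}$$
In particular, $\|K\|_{\rm op}\le2/n$. Since $-K_\star\preceq D\preceq K$, the trace norm of $D$ is at most
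$$\Delta:=2\sqrt{d\epsilon/n}+\sum_{j>d}\big(\lambda_j(k)+\lambda_j(k_\star)\big).$$

Let $\mathcal B$ be a linear map from at most $n$ labels to $L^2(P)$, depending on the inputs, with $\|\mathcal B\|_{\rm op}^2\le2t/n$. The quadratic form
$$\langle g,Q_{\mathcal B}\,g\rangle=\mathbb E\|g-\mathcal Bg(\mathbf X)\|^2$$
then satisfies $0\preceq Q_{\mathcal B}\preceq6tI$, because $t\ge1$.

First let $\mathcal B$ be ridge regression on $m$ points with kernel $k_1$ and penalty $1/t$. By (9), its squared norm is at most $t/(4n)$. Using its weights in (2) for the kernel $k$ gives
$$V:=V_m(k,1/t)\le V_m(k_1,1/t)+\operatorname{tr}(Q_{\mathcal B}D)\le V_m(k_\star,1/t)+6t\Delta.\tag{18}$$

Next, the decomposition (12) holds for $(f_0,k)$, with $h_i=\phi(X_i)(Y_i-f_0(X_i))$ and $g=g_1+g_2$, where
$$g_1=(I-nK_1)\tilde f,\qquad g_2=-nD\tilde f+(I-nK)d_0.$$
Lemma A.2 gives $\|\mathcal A\|_{\rm op}^2\le2t/n$. We bound the mean squared norms of three terms.

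- The covariance of $g_1$ is dominated by $K_1=K-D$, as shown in Appendix C. By the calculation in Lemma A.3, $g_1$ and the noise together contribute at most $2V+6t\Delta$.
- By (17), $\mathbb E\|g_2\|^2\le\epsilon$, so $g_2$ contributes at most $6t\epsilon$.
- We have $\Gamma\preceq2I/n$ and $\mathbb E[h_i\otimes h_i]\preceq(1+B^2)\Gamma$. The block argument with $b=2$ bounds the term containing $\zeta$ by $8(1+B^2)V$.

Minkowski's inequality and (18) complete the proof. □

**Proof of Corollary 8.** *Approximation.* Let $(\xi_j)$ be an orthonormal eigenbasis of $\Sigma$. Then $k_1=\sum_jg_j\otimes g_j$, where $g_j$ is $\mathbb E[\xi_j(S)\tilde f]$ times a factor in $(0,1]$. Bessel's inequality gives $\sum_j\|g_j\|^2_{\mathcal H_{k_0}}\le B^2$.

Let $P_Z$ be the RKHS projection onto the induced space. The reproducing property gives
$$\|g-P_Zg\|^2\le R(Z)\,\|g\|_{\mathcal H_{k_0}}^2.$$
The pair $f_0=P_Z\mu$, $k=\sum_jP_Zg_j\otimes P_Zg_j$ belongs to the model class. It satisfies $|k|\le B^2$, $\|d_0\|^2\le B^2R(Z)$ and $\|D\|_{\rm HS}\le2B^2\sqrt{R(Z)}$. By (11), its one-step excess risk is $O(n^2R(Z))$.

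*Estimation.* The one-step prediction is linear in $(\beta,A,A\otimes\beta)$, which has norm $O(1)$, and the corresponding feature vector has norm $O(n)$. The squared loss is $O(n)$-Lipschitz and bounded by $O(n^2)$ on this range. The Rademacher bound for linear classes (Bartlett & Mendelson, 2002) gives a uniform deviation of $O(n^2\sqrt{\log(2/\delta)/M})$ with probability at least $1-\delta$. The empirical minimizer therefore has one-step excess risk at most $\epsilon$.

*Conclusion.* Every kernel in the class is dominated by $B^2k_0$, and so is $k_\star$. The eigenvalue tails in Theorem 7 are thus $O(d^{-\alpha})$. Also $\|f_0-\mu\|_\infty\le2B$. Apply Theorem 7 with $t=\sigma^{-2}$ and $d=\lceil\epsilon^{-1/(2\alpha+1)}\rceil$. □
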